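\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs}
\usepackage[top=2.5cm,bottom=2.5cm,left=3cm,right=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\sP}{\mathscr P}
\newcommand{\cE}{\mathcal E}
\newcommand{\tZ}{\widetilde Z}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\Tr}{\operatorname{Tr}}

\title{Minimax Rates in All Sobolev Norms for Functional Linear Regression, and the Limits of Spectral Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu and Shi analyzed distributed spectral algorithms for functional linear regression with a Sobolev kernel of order $\alpha$, and gave matching upper and lower bounds in the Sobolev norm of the same order. We show that this optimality fails in all nearby Sobolev norms. For their Gaussian model with source exponent $\theta>0$, we determine the minimax rate in the norm of every order $r\ge0$. Uniformly consistent estimation is possible exactly when $r<\alpha+2\alpha\min\{2\theta,1\}$, and the rate has four regimes. We also determine the best rate of any algorithm that works through the kernel matrix, whatever its filter, tuning or aggregation rule. On fine grids the two rates agree if and only if $r=\alpha$ or $r<\alpha-1/2$. They differ by a logarithmic factor at $r=\alpha-1/2$ and by a power of the sample size at every other order. A single Gaussian covariate and a single slope exhibit this polynomial loss with probability tending to one. A multilevel distributed estimator, which regularizes the middle frequencies most strongly, attains the minimax rates.
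\end{abstract}

\section{Introduction}\label{sec:intro}

Functional linear regression relates a scalar response to a random curve on $[0,1]$ through
\begin{equation}\label{model}
Y=\ip{X}{\beta_0}+\epsilon ,
\end{equation}
where $\ip{\cdot}{\cdot}$ is the inner product of $L^2=L^2[0,1]$. Recovering the slope $\beta_0$ is an ill-posed problem \cite{HH,YC}, and its difficulty depends on the norm in which the error is measured. Sobolev norms are a natural choice, since they control the slope and its derivatives and do not involve the unknown law of $X$. We write $W^r$ for the $L^2$-Sobolev space of order $r$ on $[0,1]$. The data are
\[
S=\big\{(X_i(s_1),\dots,X_i(s_{m+1}),Y_i)\big\}_{i=1}^N ,
\]
where the pairs $(X_i,Y_i)$ are independent copies of $(X,Y)$.

Liu and Shi \cite{LS} assume that $X$ and $\beta_0$ lie in $W^\alpha$ for some $\alpha>1/2$. They split $S$ among $M$ machines, run a spectral algorithm with the Sobolev kernel of order $\alpha$ on each machine, and average the outputs. Let $K$ be the integral operator of this kernel and let $T$ be the covariance operator of $K^{1/2}X$. If $\beta_0$ is in the range of $K^{1/2}T^\theta$ and the eigenvalues of $T$ decay like $j^{-1/p}$, their upper and lower bounds for the squared $W^\alpha$ error are both of order
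\[
N^{-2\theta/D},\qquad D:=1+2\theta+p .
\]
No alignment between the eigenfunctions of $K$ and those of the covariance is required.

We ask how far this result can be improved by changing the norm. One would like a faster rate in weaker norms such as $L^2$, and convergence of more than $\alpha$ derivatives. In kernel regression, spectral algorithms are optimal in a whole scale of norms at once \cite{BM,FS}, so one might expect the same here. We find that both improvements are possible, but that spectral algorithms in general cannot realize them in full.

To describe the rates, put
\begin{equation}\label{uvz}
u=2(\alpha-r)_+,\qquad v=\frac{(r-\alpha)_+}{2\alpha},\qquad z=u+v,
\end{equation}
and
\[
r_-=\alpha-\frac{\theta}{1+2\theta},\qquad r_+=\alpha+\frac{2\alpha\theta}{1+\theta},\qquad \bar r=\alpha+2\alpha\min\{2\theta,1\}.
\]
Table~\ref{tab} lists the exponents of $1/N$ in the squared $W^r$ risk on a sufficiently fine grid. The class of \emph{kernel algorithms} is given in Definition~\ref{def:kernel} and contains all distributed spectral algorithms.

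\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Order of the norm & All estimators: $\gamma(r)$ & Kernel algorithms: $\gamma^\circ(r)$\\
\midrule
$0\le r\le\alpha-1/2$ & $2\theta/(1+2\theta)$ & $2\theta/(1+2\theta)$\\
$\alpha-1/2\le r\le r_-$ & $2\theta/(1+2\theta)$ & $2\theta/(D-pu)$\\
$r_-\le r\le\alpha$ & $(2\theta+pu)/D$ & $2\theta/(D-pu)$\\
$\alpha\le r\le r_+$ & $(2\theta-v+pv)/D$ & $(2\theta-v)/(D-pv)$\\
$r_+\le r<\bar r$ & $(2\theta-v)/(1+2\theta)$ & $(2\theta-v)/(D-pv)$\\
\bottomrule
\end{tabular}
\caption{Sharp exponents. A logarithmic factor appears only at $r=r_-$ in the middle column and at $r=\alpha-1/2$ in the last column.}\label{tab}
\end{table}

We make three contributions. First, we prove matching upper and lower bounds for both columns, including the logarithmic factors, and we show that no estimator is uniformly consistent for $r\ge\bar r$. In particular, the $L^2$ rate is $N^{-2\theta/(1+2\theta)}$ and does not depend on $p$. Second, we construct one distribution on which all kernel algorithms are polynomially slower than the minimax rate, for all large $N$ and all $r\in(\alpha-1/2,\bar r)$ other than $\alpha$. Third, we give a distributed estimator that is minimax simultaneously for all $r\ne r_-$, and at $r_-$ after a logarithmic change of its tuning.

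Section~\ref{sec:prelim} introduces the notation and the algorithms. Section~\ref{sec:main} states the assumptions and theorems, and Section~\ref{sec:disc} discusses them and the related literature. The proofs are in Section~\ref{sec:proofs} and the appendices.

\section{Preliminaries}\label{sec:prelim}

\subsection{Basic Notations}

We write $\|\cdot\|$ for the $L^2$ norm and the operator norm, $x\otimes x$ for the operator $\ip{x}{\cdot}x$, and $P_V$ for the orthogonal projection onto a subspace $V$. For $y\in V$, the orthogonal complement of $y$ in $V$ is $V\ominus y$. For self-adjoint operators, $A\preceq B$ means that $B-A$ is nonnegative. Estimators take values in $W^\alpha$, and $\|h\|_{W^r}=\infty$ if $h\notin W^r$.

Constants in $\lesssim$, $\gtrsim$ and $\asymp$ may depend on $r$ and on the fixed parameters of the model class and of the algorithms. They do not depend on $N$, $m$, $M$, the grid, or the particular distribution in the class. All rate statements concern sufficiently large $N$.

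\subsection{Sobolev Spaces}

Let $a=\lceil\alpha\rceil$. Following \cite{LS}, we equip $W^a$ with the unanchored inner product
\[
\sum_{k=0}^{a-1}\Big(\int_0^1g^{(k)}\Big)\Big(\int_0^1h^{(k)}\Big)+\int_0^1g^{(a)}h^{(a)} .
\]
Let $L$ be the integral operator of its reproducing kernel, and put $K=L^{\alpha/a}$ and $\|h\|_{W^\alpha}=\|K^{-1/2}h\|$. For fractional $\alpha$ this is the Hilbert norm obtained by real interpolation, up to normalization. For $r\ne\alpha$ any of the usual equivalent norms on $W^r$ may be used.

The operator $K$ has an orthonormal eigenbasis $\{e_k\}_{k\ge1}$ with nonincreasing eigenvalues $\omega_k\asymp k^{-2\alpha}$ \cite{Tri}. We call $k$ the frequency. Put $E_n=\spn\{e_1,\dots,e_n\}$, and for an index set $I$ let $P_I$ be the projection onto the closed span of $\{e_k:k\in I\}$. Define
\[
|x|_r^2=\sum_{k\ge1}k^{2(r-\alpha)}\ip{x}{e_k}^2 .
\]
Thus $|x|_\alpha=\|x\|$, $|x|_{2\alpha}\asymp\|K^{-1/2}x\|$ and $|x|_{3\alpha}\asymp\|K^{-1}x\|$. The weight $k^{2(r-\alpha)}$ equals $k^{-u}$ for $r\le\alpha$ and $k^{4\alpha v}$ for $r\ge\alpha$. The next lemma is proved in Appendix~A. Part (c) replaces the converse of (b), which can fail because of boundary conditions.

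\begin{lemma}\label{lem:sob}
The following hold for all $x\in L^2$.
\begin{enumerate}
\item[(a)] If $0\le r\le\alpha$, then $\|K^{1/2}x\|_{W^r}\asymp|x|_r$.
\item[(b)] If $\alpha\le r\le3\alpha$, then $\|K^{1/2}x\|_{W^r}\lesssim|x|_r$.
\item[(c)] For each integer $F\ge1$ there is a subspace $\Pi_F\subset L^2$ of dimension at most $F$, independent of $x$ and $r$, such that $\|K^{1/2}x\|_{W^r}^2\gtrsim F^{4\alpha v}\|P_Vx\|^2$ for all $r\ge\alpha$ and all closed subspaces $V\perp\Pi_F$.
\end{enumerate}
\end{lemma}

\subsection{Distributed Spectral Algorithms and Kernel Algorithms}

For $h\in W^\alpha$, let $\tilde h$ be the function of smallest $W^\alpha$ norm that agrees with $h$ on the grid. It is a linear function of the observed values. Put
\[
Z=K^{1/2}X,\qquad \tZ=K^{1/2}\widetilde X,\qquad T=\EE[Z\otimes Z].
\]
Split $S$, independently of the data, into $M$ parts of size $n=N/M$. Given a filter $\Psi_\lambda$, each machine computes from its own observations
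\begin{equation}\label{local}
\hat f_\lambda=\Psi_\lambda(\hat T)\,\hat b,\qquad \hat T=\frac1n\sum_{l=1}^n\tZ_l\otimes\tZ_l,\qquad \hat b=\frac1n\sum_{l=1}^nY_l\tZ_l .
\end{equation}
The average of the $M$ local outputs is $\bar f_\lambda$, and the distributed spectral estimator is $\bar\beta_\lambda=K^{1/2}\bar f_\lambda$. This is the algorithm of \cite{LS}, except that $Z$ is approximated there by a Riemann sum. We interpolate because Riemann sums produce combinations of kernel sections, which are not smooth enough for the strongest norms considered here. In the upper bounds we fix an integer $q>\theta$ and use the iterated Tikhonov filter
\[
\Psi_\lambda(t)=\sum_{i=1}^q\lambda^{i-1}(\lambda+t)^{-i}.
\]
The lower bounds apply to a much larger class.

\begin{definition}[kernel algorithms]\label{def:kernel}
Fix a constant $C_Q$. A \emph{feature map} is a linear map $Q:W^\alpha\to L^2$, possibly depending on $N$, such that
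\begin{equation}\label{feature}
\|Qh-K^{1/2}h\|\le C_QN^{-1/2}\|h\|_{W^\alpha}\qquad\text{for all }h\in W^\alpha .
\end{equation}
A \emph{kernel algorithm} is an estimator $\hat\beta=K^{1/2}\sum_{i=1}^Nc_i\,QX_i$, where $Q$ is a feature map and $(c_1,\dots,c_N)$ is an arbitrary measurable function of the kernel matrix $(\ip{QX_i}{QX_l})_{i,l\le N}$, the responses, and independent auxiliary randomness.
\end{definition}

The exact features $Q=K^{1/2}$ satisfy \eqref{feature}. On a grid of mesh $O(1/m)$, so do the interpolated features if $m\ge N^{1/(2\alpha)}$, and the Riemann sums of \cite{LS} if $m\ge N^{1/(2\min\{\alpha,1\})}$; see Appendix~A.

If $\mathbf G$ and $\mathbf y$ are the local kernel matrix and response vector, then $\Psi_\lambda(\hat T)\hat b=\frac1n\sum_l[\Psi_\lambda(\mathbf G/n)\mathbf y]_l\tZ_l$. Hence Definition~\ref{def:kernel} covers every filter and every $M$. It also covers cross-validation, conjugate gradient and stochastic gradient methods started at zero, and repeated rounds of weighted averaging.

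\subsection{The Multilevel Estimator}

Let $J=\lfloor\log_2N^{p/D}\rfloor$, and define
\[
\lambda_j=(2^j/N)^{\frac1{1+2\theta}}\quad(0\le j\le J),\qquad F_0=\infty,\qquad F_j=(2^j\lambda_j)^{-\frac1{4\alpha}}\quad(1\le j\le J).
\]
We will assume that $p\le1/(4\alpha+1)$, which gives
\begin{equation}\label{top}
\lambda_j\le N^{-1/D}\le2^{-J/p},\qquad \lambda_J\asymp N^{-1/D},\qquad 2^J\le F_J .
\end{equation}
Partition the frequencies into $I_J=\{k:2^J\le k\le F_J\}$ and the sets $I_j=I_j^-\cup I_j^+$ for $0\le j<J$, where
\[
I_j^-=\{k:2^j\le k<2^{j+1}\},\qquad I_j^+=\{k:F_{j+1}<k\le F_j\}.
\]
The multilevel estimator is
\begin{equation}\label{ML}
\hat\beta_{\rm ML}=K^{1/2}\sum_{j=0}^JP_{I_j}\bar f_{\lambda_j}.
\end{equation}
As the frequency grows, the regularization parameter rises from $\lambda_0$ to $\lambda_J$ and then returns to $\lambda_0$. Each machine can form the combination \eqref{ML} locally, so it transmits only one function.

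\section{Main Results}\label{sec:main}

\subsection{Assumptions}

Fix $\alpha>1/2$, $0<p\le1/(4\alpha+1)$, and positive constants $\theta,\rho,\sigma,\kappa,C_\mu,C_d$.

\begin{assumption}[slope]\label{as:slope}
$\beta_0=K^{1/2}f_0$, where $f_0=T^\theta g_0$ and $\|g_0\|\le\rho$.
\end{assumption}

\begin{assumption}[noise]\label{as:noise}
$\epsilon$ is independent of $X$, $\EE\epsilon=0$ and $\EE\epsilon^2\le\sigma^2$.
\end{assumption}

\begin{assumption}[covariate]\label{as:cov}
$X$ is a centered Gaussian element of $W^\alpha$ with $\EE\|X\|_{W^\alpha}^2\le\kappa^2$. The eigenvalues of $T$, in nonincreasing order, satisfy $\mu_j\le C_\mu j^{-1/p}$.
\end{assumption}

Let $\sP$ be the class of laws of $(X,Y)$ satisfying \eqref{model} and these three assumptions. They are the distributional assumptions of \cite[Theorem 3]{LS} with the constants made explicit.

The restriction on $p$ loses nothing. Since $\|K^{-1}Z\|=\|X\|_{W^\alpha}$, we have
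\[
k\mu_{2k}\le\sum_{j>k}\mu_j\le\sum_{j>k}\ip{Te_j}{e_j}\le\kappa^2\omega_{k+1}^2 .
\]
So smoothness alone forces $\mu_j\lesssim j^{-(4\alpha+1)}$, and any larger $p$ can be replaced by $1/(4\alpha+1)$.

\begin{assumption}[grid]\label{as:grid}
The grid $0=s_1<\dots<s_{m+1}=1$ has mesh at most $C_d/m$, and $m\ge N^{1/(2\alpha)}$.
\end{assumption}

In the notation \eqref{uvz}, the exponents of Table~\ref{tab} are
\[
\gamma(r)=\min\Big\{\frac{2\theta-v}{1+2\theta},\ \frac{2\theta-v+pz}{D}\Big\},\qquad
\gamma^\circ(r)=\frac{2\theta-v}{1+2\theta+p(1-z)_+}.
\]
The condition $r<\bar r$ is equivalent to $v<\min\{2\theta,1\}$. Define
\[
\varrho_N(r)=\begin{cases}N^{-\gamma(r)},&r\ne r_-,\\ (N/\log N)^{-\gamma(r)},&r=r_-,\end{cases}
\qquad
\varrho^\circ_N(r)=\begin{cases}N^{-\gamma^\circ(r)},&r\ne\alpha-\frac12,\\ (N/\log N)^{-\gamma^\circ(r)},&r=\alpha-\frac12.\end{cases}
\]

\subsection{Lower Bounds}

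\begin{theorem}[minimax lower bound]\label{thm:lower}
Suppose that Assumption~\ref{as:grid} holds. For $0\le r<\bar r$,
\[
\inf_{\hat\beta}\sup_{\sP}\EE\|\hat\beta-\beta_0\|_{W^r}^2\gtrsim\varrho_N(r)+m^{-2(3\alpha-r)},
\]
where the infimum is over all estimators based on $S$. The term $\varrho_N(r)$ remains a lower bound if the curves are fully observed and their covariance is known. For $r\ge\bar r$, the left-hand side is bounded below by a positive constant.
\end{theorem}

\begin{theorem}[lower bound for kernel algorithms]\label{thm:kernel}
For $0\le r<\bar r$, uniformly over all kernel algorithms $\hat\beta$,
\[
\sup_{\sP}\EE\|\hat\beta-\beta_0\|_{W^r}^2\gtrsim\varrho^\circ_N(r).
\]
\end{theorem}

The least favorable distribution in Theorem~\ref{thm:kernel} depends on $N$ and $r$. The next example removes this dependence, and shows that the loss is not caused by rare events.

\begin{theorem}[a fixed example]\label{thm:example}
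Let $p<1/(4\alpha+1)$. There is a distribution in $\sP$, with $T$ injective and $\mu_j\asymp j^{-1/p}$, that has the following property. For each $r\in(\alpha-1/2,\bar r)\setminus\{\alpha\}$ there are $c,N_0>0$ such that, for all $N\ge N_0$ and every kernel algorithm with $Q=K^{1/2}$,
\[
\PP\Big\{\|\hat\beta-\beta_0\|_{W^r}^2\ge c\,N^{-\gamma^\circ(r)}\log^{-4}N\Big\}\ge1-\exp(-N^c).
\]
\end{theorem}

The algorithm in Theorem~\ref{thm:example} may be designed with full knowledge of the distribution. By a union bound, the loss persists even if an oracle selects the best of polynomially many kernel algorithms after seeing their errors.

\subsection{Upper Bounds}

In this subsection we suppose that Assumption~\ref{as:grid} holds and that
\begin{equation}\label{Mcond}
1\le M\le N^{\vartheta/(1+2\theta)},\qquad \vartheta:=\min\{2\theta,1\}.
\end{equation}

\begin{theorem}[multilevel estimator]\label{thm:ML}
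For every $r\in[0,\bar r)\setminus\{r_-\}$, the estimator \eqref{ML}, which does not depend on $r$, satisfies
\[
\sup_{\sP}\EE\|\hat\beta_{\rm ML}-\beta_0\|_{W^r}^2\lesssim\varrho_N(r)+m^{-2(3\alpha-r)}.
\]
The bound also holds at $r=r_-$ if the sets $I_j$ are kept and each $\lambda_j$ in \eqref{ML} is multiplied by $(\log N)^{1/(1+2\theta)}$.
\end{theorem}

\begin{theorem}[spectral estimator]\label{thm:spec}
For $0\le r<\bar r$, let $\lambda^\circ=\varrho_N^\circ(r)^{1/(2\theta-v)}$. Then
\[
\sup_{\sP}\EE\|\bar\beta_{\lambda^\circ}-\beta_0\|_{W^r}^2\lesssim\varrho^\circ_N(r)+m^{-2(3\alpha-r)}.
\]
\end{theorem}

\begin{corollary}\label{cor}
Let $0\le r<\bar r$ and $m^{-2(3\alpha-r)}\lesssim\varrho_N(r)$; the latter is automatic for $r\le2\alpha$. Then the minimax risk is of order $\varrho_N(r)$, and the smallest worst-case risk of a kernel algorithm is of order $\varrho_N^\circ(r)$. These orders agree if and only if $r<\alpha-1/2$ or $r=\alpha$. Their ratio is $(\log N)^{2\theta/(1+2\theta)}$ at $r=\alpha-1/2$ and grows polynomially in $N$ at every remaining order.
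\end{corollary}

Indeed, the remaining orders are those with $0<z<1$. For them $\gamma^\circ(r)=(2\theta-v)/(D-pz)$ lies in $(0,1)$. This fraction increases strictly if its denominator is lowered to $1+2\theta$, and also if $pz$ is added to both numerator and denominator. Hence $\gamma^\circ(r)<\gamma(r)$.

For $\alpha\ge1$ we may choose $r\in(1/2,r_-)$, so that $W^r$ embeds in $L^\infty$. In that case the minimax risk in the squared uniform norm is also of order $N^{-2\theta/(1+2\theta)}$.

\section{Discussions and Comparisons}\label{sec:disc}

\subsection{Why Spectral Algorithms Lose}

Suppose that $T$ has an eigenvalue $t$ of multiplicity $d$. A kernel algorithm treats all directions of the eigenspace alike. If it recovers the signal in one of them, it incurs a squared error of order at least $1/(Nt)$ in each of the others. In the $W^\alpha$ norm all these directions have the same weight, so treating them alike costs nothing. In another Sobolev norm one direction can weigh far more than the rest. A good estimator keeps that direction and discards the others, which a kernel algorithm cannot do. The heavy direction has low frequency if $r<\alpha$ and high frequency if $r>\alpha$. This explains why \eqref{ML} regularizes lightly at both ends of the frequency range.

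Using another kernel, such as the Sobolev kernel of order $r$, does not help on $\sP$. Let $K'$ be its integral operator, and suppose that $K'$ is not a multiple of $K$. Then $Kh\notin\RR K'h$ for some $h\in W^\alpha$. Let $\xi$ be standard normal. For small $c,c'>0$, the model $X=c\xi h$, $\beta_0=c'Kh$ belongs to $\sP$. Every estimator in the span of the $K'X_i$ stays at a positive distance from this slope.

\subsection{Comparisons with Related Results}

The closest results are those of Liu and Shi \cite{LS} and, for fully observed curves, of Gupta, Sivananthan and Sriperumbudur \cite{GSS}. They give the rate $N^{-2\theta/D}$ in the norm of the kernel space, so the rate at $r=\alpha$ is not new. Without commutativity, Balasubramanian, M\"uller and Sriperumbudur \cite{BMS} obtained the same upper bound in $L^2$ for $\theta\le1$; see \cite[Table 2]{GSS}. Theorems~\ref{thm:lower} and~\ref{thm:spec} improve it to the sharp rate on $\sP$. Our condition on $m$ is weaker than the condition $m\ge N^{(2+2\theta)/((2\alpha-1)D)}$ of \cite{LS}. Our range \eqref{Mcond} for $M$ is narrower than the one stated in \cite[Theorem 3]{LS}. The proofs below do not use the theorems of that paper.

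Sharp rates for other estimation losses are available when the covariance is tied to the scale of norms. Yuan and Cai \cite{YC} use a simultaneous diagonalization, Cardot and Johannes \cite{CJ} a link condition, and Mostafaiy \cite{Mos} a two-sided operator comparison. The norms in \cite{BM,FS} are defined by powers of the covariance operator itself. They are constant on the unit sphere of each eigenspace, so the obstruction described above does not arise. The same is true of the prediction loss studied in \cite{CY,WZYW}. Yan and Yao \cite{YY} treat the different question of the transition from sparse to dense sampling. In nonparametric regression over H\"older classes, Hou and Li \cite{HL} show that changing the kernel to a norm-equivalent one can spoil the bias of ridge regression.

For a known design covariance and a given quadratic loss, minimax risks over ellipsoids have variational descriptions, and optimal estimators apply a suitable matrix in place of scalar shrinkage \cite{LHL,PWX,LZCF}. Here the covariance is unknown, and one explicit estimator serves a continuum of losses. To our knowledge, neither column of Table~\ref{tab} was known to be the sharp rate for any $r\ne\alpha$.

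Two ideas are borrowed. Lower bounds from rotation invariance go back at least to Ng \cite{Ng}, and were developed for noisy sparse regression by Warmuth, Kot\l owski, Jones and Amid \cite{WKJA}. Lemma~\ref{lem:sym} is an argument of this kind. Using different regularization parameters on different frequency bands is the idea behind the multilevel operator learning method of Jin, Lu, Blanchet and Ying \cite{JLBY}, where the bands belong to the output variable.

\subsection{Further Discussion}

We do not claim that the conditions on $m$ and $M$ are the weakest possible, and our tuning uses $\theta$ and $p$. Theorem~\ref{thm:example} is proved for exact features, whereas Theorem~\ref{thm:kernel} also covers discretized ones. Both use eigenvalues that are repeated or nearly repeated, as the assumptions of \cite{LS} permit. We leave open what the best kernel algorithm achieves under an additional spacing condition on the eigenvalues.

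\section{Convergence Analysis}\label{sec:proofs}

Two quantities occur in both the upper and the lower bounds. The first is the geometric sequence
\begin{equation}\label{bj}
b_j=2^{-zj}\lambda_j^{2\theta-v}\quad(0\le j\le J),\qquad\text{for which}\quad \max_jb_j=\max\{b_0,b_J\}\asymp N^{-\gamma(r)}.
\end{equation}
The second is $\Sigma(\lambda)=\sum_{k\le\lambda^{-p}}k^{-z}$. For $r<\bar r$, the parameter $\lambda^\circ$ equals $N^{-1/(1+2\theta+p(1-z)_+)}$, with $N/\log N$ in place of $N$ if $z=1$. Therefore
\begin{equation}\label{balance}
N(\lambda^\circ)^{1+2\theta}\asymp\Sigma(\lambda^\circ),\qquad(\lambda^\circ)^{2\theta-v}=\varrho_N^\circ(r).
\end{equation}

\subsection{Deriving Upper Bounds}

Put $\Delta=Z-\tZ$. Lemma~\ref{lem:interp} in Appendix~A and Assumption~\ref{as:grid} give
\begin{equation}\label{disc}
\EE|\tZ|_{3\alpha}^2\lesssim1,\qquad \EE\|\Delta\|^2\lesssim\frac1N,\qquad \EE|\Delta|_r^2\lesssim\frac1N+m^{-2(3\alpha-r)}\quad(r\le3\alpha).
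\end{equation}
For one machine, let $\hat H=\hat T(\lambda+\hat T)^{-1}$ and $H_k(\lambda)=\EE\ip{\hat He_k}{e_k}$. The number $H_k(\lambda)$ is the share of frequency $k$ in the empirical effective dimension. It is nonincreasing in $\lambda$.

\begin{lemma}\label{lem:lev}
There are $\pi_k\ge0$, independent of $\lambda$ and with $\sum_k\pi_k\lesssim1$, such that for $1/N\le\lambda\le1$,
\[
H_k(\lambda)\le\min\big\{1,\ \lambda^{-1}k^{-4\alpha}\pi_k\big\},\qquad\sum_kH_k(\lambda)\lesssim\lambda^{-p}.
\]
\end{lemma}

\begin{proof}
We have $\hat H\preceq I$ and $\hat H\preceq\hat T/\lambda$. By \eqref{disc}, the first claim holds with $\pi_k=k^{4\alpha}\EE\ip{\tZ}{e_k}^2$. Let $P$ project onto $d=\lceil\lambda^{-p}\rceil$ leading eigenvectors of $T$. Since $p<1$,
\[
\EE\Tr\hat H\le d+\frac{\EE\|(I-P)\tZ\|^2}{\lambda}\le d+\frac2\lambda\Big(\sum_{j>d}\mu_j+\EE\|\Delta\|^2\Big)\lesssim\lambda^{-p}.\qedhere
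\]
\end{proof}

Let $R_\lambda=\lambda(\lambda+T)^{-1}$, and define the random error $\cE_\lambda$ by
\[
\bar f_\lambda-f_0=-R_\lambda^qf_0+\cE_\lambda .
\]
For $t>0$ we have
\[
\lambda^{-2\theta}t^{2\theta}\Big(\frac{\lambda}{\lambda+t}\Big)^{2q}\le\min\big\{(t/\lambda)^{2\theta},(\lambda/t)^{2(q-\theta)}\big\}.
\]
Since $0<\theta<q$, the sum of the right-hand side over any geometric sequence of values of $\lambda$ with ratio $2^{1/(1+2\theta)}$ is bounded uniformly in $t$. The spectral theorem gives
\begin{equation}\label{bias}
\|R_\lambda^qf_0\|\le\rho\lambda^\theta,\qquad\sum_{j=0}^J\lambda_j^{-2\theta}\|R_{\lambda_j}^qf_0\|^2\lesssim1 .
\end{equation}
For nonnegative weights $w=(w_k)$, write $[x]_w^2=\sum_kw_k\ip{x}{e_k}^2$.

\begin{lemma}\label{lem:err}
Suppose that \eqref{Mcond} holds, that $\lambda\le1$, and that $d_\lambda:=N\lambda^{1+2\theta}\ge1$.
\begin{enumerate}
\item[(a)] For bounded weights,
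\[
\EE[\cE_\lambda]_w^2\lesssim\lambda^{2\theta}\Big(d_\lambda^{-1}\sum_kw_kH_k(\lambda)+d_\lambda^{-1/2}\sup_kw_k\Big).
\]
\item[(b)] If $\alpha<r<\bar r$ and $F\gtrsim\lambda^{-1/(4\alpha)}$, then
\[
\EE\big|P_{\{k>F\}}(\bar f_\lambda-f_0)\big|_r^2\lesssim\lambda^{2\theta-v}+m^{-2(3\alpha-r)}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: decomposition.} Consider one machine, and put $R=R_\lambda$ and $\hat R=\lambda(\lambda+\hat T)^{-1}=I-\hat H$. The local estimator is $\hat f^{(q)}$, where $\hat f^{(0)}=0$ and $(\lambda+\hat T)\hat f^{(i)}=\lambda\hat f^{(i-1)}+\hat b$. The population iterates $f^{(i)}=f_0-R^if_0$ satisfy $\lambda f^{(i)}=\lambda f^{(i-1)}+TR^if_0$. Subtracting, and using $Y_l=\ip{Z_l}{f_0}+\epsilon_l$, we obtain
\[
(\lambda+\hat T)(\hat f^{(i)}-f^{(i)})=\lambda(\hat f^{(i-1)}-f^{(i-1)})+\nu+\delta_i+\zeta_i,
\]
where
\[
\nu=\frac1n\sum_l\epsilon_l\tZ_l,\qquad
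\delta_i=\frac1n\sum_l\ip{\Delta_l}{f^{(i)}}\tZ_l,\qquad
\zeta_i=\frac1n\sum_l\ip{Z_l}{R^if_0}\tZ_l-TR^if_0 .
\]
Thus $\cE_\lambda$ is the average over the machines of $\sum_{i=1}^q\Gamma_i(\nu+\delta_i+\zeta_i)$, where $\Gamma_i=\lambda^{-1}\hat R^{q-i+1}$. Since $q$ is fixed, it suffices to treat one $i$, and we drop this subscript. Functional calculus gives
\begin{equation}\label{calc}
\|\Gamma\|\le\lambda^{-1},\qquad\Gamma\hat T\Gamma\preceq\lambda^{-1}\hat H,\qquad(I-\lambda\Gamma)^2\preceq q\hat H .
\end{equation}
Let $\hat H_w=\sum_kw_k\ip{\hat He_k}{e_k}$.

\emph{Step 2: the three terms.} The vectors $\Gamma\nu$ of different machines are independent and centered. Conditioning on the covariates and using \eqref{calc}, we see that their average has mean square
\begin{equation}\label{t1}
\frac1M\EE[\Gamma\nu]_w^2\le\frac{\sigma^2}{N\lambda}\EE\hat H_w .
\end{equation}
For the other two terms, Jensen's inequality reduces the average to one machine.

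Put $\bar\Delta=\frac1n\sum_l\|\Delta_l\|^2$. Then $(\EE\bar\Delta^2)^{1/2}\lesssim1/N$ by \eqref{disc} and Lemma~\ref{lem:mom} in Appendix~B. Since $\|f^{(i)}\|\le\|f_0\|\lesssim1$, the Cauchy--Schwarz inequality and \eqref{calc} give $\ip{\Gamma\delta}{x}^2\lesssim\lambda^{-1}\bar\Delta\ip{\hat Hx}{x}$ for every $x$. Hence
\begin{equation}\label{t2}
\|\Gamma\delta\|^2\lesssim\lambda^{-1}\bar\Delta,\qquad[\Gamma\delta]_w^2\lesssim\lambda^{-1}\bar\Delta\hat H_w .
\end{equation}
Writing $\lambda\Gamma\zeta=\zeta-(I-\lambda\Gamma)\zeta$ and using \eqref{calc} again, we get
\begin{equation}\label{t3}
\|\Gamma\zeta\|^2\le\lambda^{-2}\|\zeta\|^2,\qquad[\Gamma\zeta]_w^2\le2\lambda^{-2}\big([\zeta]_w^2+q\hat H_w\|\zeta\|^2\big).
\end{equation}
The Gaussian variable $\xi=\ip{Z}{R^if_0}$ has variance $\|T^{1/2}R^if_0\|^2\lesssim\lambda^{1+\vartheta}$, and
\[
\zeta=\frac1n\sum_l\big(\xi_l\tZ_l-\EE[\xi\tZ]\big)-\EE[\xi\Delta].
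\]
Lemma~\ref{lem:mom}, \eqref{disc} and the Cauchy--Schwarz inequality therefore yield, for $r\le3\alpha$,
\begin{equation}\label{zeta}
(\EE\|\zeta\|^4)^{1/2}\lesssim\frac{\lambda^{1+\vartheta}}n,\qquad
\EE|\zeta|_r^2\lesssim\lambda^{1+\vartheta}\Big(\frac1n+m^{-2(3\alpha-r)}\Big).
\end{equation}
Finally, \eqref{Mcond} implies $M\lambda^\vartheta\le d_\lambda^{\vartheta/(1+2\theta)}\le d_\lambda^{1/2}$. Thus
\begin{equation}\label{scales}
\frac1{N\lambda}=\lambda^{2\theta}d_\lambda^{-1},\qquad\frac{\lambda^{\vartheta-1}}n\le\lambda^{2\theta}d_\lambda^{-1/2}.
\end{equation}
Part (a) follows from \eqref{t1}, the first bounds in \eqref{t2}--\eqref{zeta}, and \eqref{scales}.

\emph{Step 3: high frequencies.} Take $w_k=k^{4\alpha v}$ for $k>F$ and $w_k=0$ otherwise. Then
\[
\hat H_w\le\lambda^{-1}F^{-4\alpha(1-v)}\frac1n\sum_l|\tZ_l|_{3\alpha}^2,\qquad\text{so}\qquad(\EE\hat H_w^2)^{1/2}\lesssim\lambda^{-v}.
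\]
Combining \eqref{t1}, the second bounds in \eqref{t2} and \eqref{t3}, \eqref{zeta} and \eqref{scales} with the Cauchy--Schwarz inequality, we obtain
\[
\EE[\cE_\lambda]_w^2\lesssim\lambda^{2\theta-v}+\lambda^{\vartheta-1}m^{-2(3\alpha-r)}.
\]
If $\vartheta=1$, this is the required bound. If $\vartheta=2\theta$, the last term is at most $\lambda^{2\theta-v}$, because $m^{-2(3\alpha-r)}\le N^{-2(1-v)}\le\lambda^{1-v}$.

It remains to bound the bias. We have $\ip{Tx}{x}=\EE\ip{K^{-1}Z}{Kx}^2\le\kappa^2\|Kx\|^2$, that is, $T\preceq\kappa^2K^2$. Since $v<1$, the L\"owner--Heinz inequality gives $T^v\preceq\kappa^{2v}K^{2v}$, and so $\|K^{-v}T^{v/2}\|\le\kappa^v$. Since also $v<2\theta$,
\[
|R^qf_0|_r\asymp\|K^{-v}T^{v/2}R^qT^{\theta-v/2}g_0\|\lesssim\lambda^{\theta-v/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ML}]
By Lemma~\ref{lem:sob}, it suffices to bound $\sum_j\EE|P_{I_j}(\bar f_{\lambda_j}-f_0)|_r^2$. Note that $d_{\lambda_j}=2^j$. Lemma~\ref{lem:lev} and \eqref{top} give, for $j<J$,
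\begin{equation}\label{bands}
\sum_{k\in I_j^-}H_k(\lambda_j)\le2^j,\qquad
\sum_{k\in I_j^+}H_k(\lambda_j)\le2^{j+2}\sum_{k\in I_j^+}\pi_k,\qquad
\sum_{k\in I_J}H_k(\lambda_J)\lesssim2^J .
\end{equation}

\emph{The case $r\le\alpha$.} The weights on $I_j$ are at most $2^{-uj}$. By \eqref{bias}, \eqref{bands} and Lemma~\ref{lem:err}(a), the $j$th term is $O(b_j)$. The ratio $b_{j+1}/b_j=2^{2\theta/(1+2\theta)-u}$ differs from $1$ if $r\ne r_-$. The sum is then $O(\max_jb_j)$, and \eqref{bj} applies.

If $r=r_-$, let $\lambda_j'=\lambda_j(\log N)^{1/(1+2\theta)}$. Then $d_{\lambda_j'}=2^j\log N$, and $2^{-uj}(\lambda_j')^{2\theta}=\varrho_N(r_-)$ for every $j$. Both \eqref{bias} and \eqref{bands} remain valid for $\lambda_j'$. The risk is therefore at most a constant times
\[
\varrho_N(r_-)\Big(1+\sum_{j=0}^J\Big(\frac1{\log N}+2^{-j/2}\Big)\Big)\lesssim\varrho_N(r_-).
\]

\emph{The case $r>\alpha$.} The set $I_0^-=\{1\}$ contributes $O(\lambda_0^{2\theta})=O(b_0)$. Since $F_1\asymp\lambda_0^{-1/(4\alpha)}$, Lemma~\ref{lem:err}(b) shows that $I_0^+$ contributes $O(b_0+m^{-2(3\alpha-r)})$.

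For $j\ge1$, the weights on $I_j$ are at most $F_j^{4\alpha v}=b_j\lambda_j^{-2\theta}$. By \eqref{bias}, the squared biases on these sets sum to $O(\max_jb_j)$. By Lemma~\ref{lem:err}(a) and \eqref{bands}, the random errors sum to at most a constant times
\[
\sum_{j=1}^{J-1}2^{4\alpha vj}\lambda_j^{2\theta}+\sum_{j=1}^{J-1}b_j\sum_{k\in I_j^+}\pi_k+b_J+\sum_{j=1}^J2^{-j/2}b_j .
\]
The first sum is geometric and increasing, and it is $O(b_J)$ because $2^J\le F_J$. The second is $O(\max_jb_j)$ because the sets $I_j^+$ are disjoint. The last two terms are also $O(\max_jb_j)$, and \eqref{bj} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spec}]
Let $\lambda=\lambda^\circ$. If $r\le\alpha$, we split the sum at $k=\lambda^{-p}$ and use Lemma~\ref{lem:lev} to get
\[
\sum_kk^{-u}H_k(\lambda)\lesssim\Sigma(\lambda)+\lambda^{pu-p}\lesssim\Sigma(\lambda).
\]
If $r>\alpha$, H\"older's inequality and the same lemma give
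\[
\sum_kk^{4\alpha v}H_k(\lambda)\le\Big(\sum_kH_k(\lambda)\Big)^{1-v}\Big(\sum_kk^{4\alpha}H_k(\lambda)\Big)^v\lesssim\lambda^{-v-p(1-v)}\asymp\lambda^{-v}\Sigma(\lambda).
\]
In the first case, apply \eqref{bias} and Lemma~\ref{lem:err}(a) to all frequencies. In the second, apply them to $k\le\lambda^{-1/(4\alpha)}$, where the weights are at most $\lambda^{-v}$, and apply Lemma~\ref{lem:err}(b) to the rest. In both cases,
\[
\EE|\bar f_\lambda-f_0|_r^2\lesssim\lambda^{2\theta-v}\big(1+\Sigma(\lambda)/d_\lambda\big)+m^{-2(3\alpha-r)}.
\]
The result follows from \eqref{balance} and Lemma~\ref{lem:sob}.
\end{proof}

\subsection{Establishing Lower Rates}

Throughout this subsection $\epsilon\sim N(0,\sigma^2)$. We specify a covariate by choosing $T=\sum_kt_k\,y_k\otimes y_k$, where the $y_k$ are orthonormal finite combinations of the $e_j$, and setting $Z\sim N(0,T)$ and $X=K^{-1/2}Z$. Assumption~\ref{as:cov} then holds exactly when
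\begin{equation}\label{adm}
\sum_kt_k\|K^{-1}y_k\|^2\le\kappa^2\qquad\text{and}\qquad\mu_j\le C_\mu j^{-1/p}\quad\text{for all }j.
\end{equation}
A unit vector $y\in E_n$ satisfies $\|K^{-1}y\|^2\lesssim n^{4\alpha}$. In each construction, Lemma~\ref{lem:sob} will provide weights $w_k$ such that
\begin{equation}\label{dom}
\|K^{1/2}x\|_{W^r}^2\gtrsim\sum_kw_k\ip{x}{y_k}^2\qquad\text{for all }x\in L^2 .
\end{equation}

\begin{lemma}\label{lem:cube}
Suppose that a finite family $(t_k,y_k,w_k)$ satisfies \eqref{adm}, \eqref{dom} and $\sum_kt_k^{-1-2\theta}\lesssim N$. Then the minimax risk is at least a constant times $\sum_kw_k/(Nt_k)$, even if the curves are fully observed and $T$ is known.
\end{lemma}

\begin{proof}
For a sign vector $\iota$, put $f_\iota=c_0\sum_k\iota_k(Nt_k)^{-1/2}y_k$. If $c_0$ is a small constant, every $f_\iota$ satisfies Assumption~\ref{as:slope}. For two sign vectors that differ in one place, the Kullback--Leibler divergence between the laws of the sample is $2c_0^2/\sigma^2$. Given an estimator $K^{1/2}\hat f$, estimate $\iota_k$ by the sign of $\ip{\hat f}{y_k}$. A wrong sign implies $\ip{\hat f-f_\iota}{y_k}^2\ge c_0^2/(Nt_k)$. Average over $\iota$, and apply \eqref{dom} and Lemma~\ref{lem:assouad} in Appendix~B.
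\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{The polynomial rate.} For $j\in\{0,J\}$, take $d=2^j$ directions with $t_k=c\lambda_j$, where $c$ is a small constant. Then $\sum_kt_k^{-1-2\theta}\asymp N$, and $\lambda_j\le d^{-1/p}\le d^{-4\alpha-1}$ by \eqref{top}.

If $r\le\alpha$, take $y_k=e_k$ and $w_k=d^{-u}$ for $k\le d$. If $r>\alpha$, let $F=\lceil(d\lambda_j)^{-1/(4\alpha)}\rceil\ge d$, choose the $y_k$ in $E_{2F}\cap\Pi_F^\perp$, and take $w_k=(d\lambda_j)^{-v}$. In both cases \eqref{adm} holds for small $c$, and \eqref{dom} holds by Lemma~\ref{lem:sob}. Lemma~\ref{lem:cube} gives a lower bound of order $b_j$. By \eqref{bj}, the risk is at least of order $N^{-\gamma(r)}$.

\emph{The logarithm.} For $r=r_-$, let $N'=N/\log N$ and $d=\lfloor N'^{p/D}\rfloor$. For $k\le d$, take $y_k=e_k$, $t_k=c(k/N')^{1/(1+2\theta)}$ and $w_k=k^{-u}$. Then $t_k\le cd^{-1/p}$, so \eqref{adm} holds for small $c$. Also $\sum_kt_k^{-1-2\theta}\asymp N'\log d\asymp N$. Since $u+1/(1+2\theta)=1$,
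\[
\sum_k\frac{w_k}{Nt_k}\asymp\frac{N'^{1/(1+2\theta)}}{N}\sum_{k\le d}\frac1k\asymp\varrho_N(r_-).
\]

\emph{The grid term.} For $r\le\alpha$ this term is at most $1/N\le\varrho_N(r)$, so let $r>\alpha$. The space $\spn\{e_2,\dots,e_{2m+3}\}$ has dimension $2m+2$. It therefore contains a unit vector $y\perp\Pi_m$ such that $K^{-1/2}y$ vanishes at all $m+1$ grid points. Put $x_\pm=e_1\pm m^{-2\alpha}y$, and consider the two models
\[
Z=c\,\xi\,x_\pm,\qquad f_0=c'x_\pm,\qquad\xi\sim N(0,1).
\]
We have $\|K^{-1}x_\pm\|\lesssim1$ and $\|x_+\|=\|x_-\|\in[1,\sqrt2]$. So both models belong to $\sP$ for suitable constants $c,c'>0$, and they give the same grid values and the same response. By Lemma~\ref{lem:sob}(c), the squared $W^r$ distance between their slopes is at least of order $m^{4\alpha v-4\alpha}=m^{-2(3\alpha-r)}$. The triangle inequality gives the bound.

\emph{The range $r\ge\bar r$.} The constructions giving $b_0=\lambda_0^{2\theta-v}$ and the grid term are valid for every $r>\alpha$. If $r\ge\bar r$, then $v\ge2\theta$ or $r\ge3\alpha$, so one of these two quantities is at least $1$.
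\end{proof}

We turn to kernel algorithms. The next lemma shows that such an algorithm either misses the signal in an eigenspace or carries noise in all of its directions.

\begin{lemma}\label{lem:sym}
Let $V\subset L^2$ have dimension $d\ge3$. Suppose that the feature vector is $\Phi=\Phi_V+\Phi'$, where $\Phi_V\sim N(0,tP_V)$ is independent of $\Phi'\in V^\perp$. Suppose that $Y=\ip{\Phi}{f}+\epsilon$ and $P_Vf=\tau y$, with $\tau>0$ and $\|y\|=1$, and that
\[
\Lambda:=Nt\tau^2/\sigma^2\le\min\{N/4,\ d/32\}.
\]
Let $\hat f=\sum_ic_i\Phi_i$, with coefficients as in Definition~\ref{def:kernel}, and write $P_V\hat f=Ay+\Xi$ with $\Xi\in V\ominus y$. Then:
\begin{enumerate}
\item[(a)] Given $(A,\|\Xi\|)$, the vector $\Xi$ is uniform on the sphere of radius $\|\Xi\|$ in $V\ominus y$.
\item[(b)] With probability at least $1-e^{-\Lambda}$, either $A<\tau/2$ or $\|\Xi\|^2>\sigma^2d/(64Nt)$.
\end{enumerate}
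\end{lemma}

\begin{proof}
Let $O$ be an orthogonal map of $V$, extended by the identity on $V^\perp$. Replacing the data $(\Phi_i,Y_i)$ by $(O\Phi_i,Y_i)$ leaves the coefficients unchanged, so it turns $\hat f$ into $O\hat f$. If $Oy=y$, this replacement preserves the law of the data. This proves (a).

Let $\PP_0$ be the law of the data when $f$ is replaced by $f-\tau y$. The replacement above preserves $\PP_0$ for every $O$, so under $\PP_0$ the law of $P_V\hat f$ is rotation invariant in $V$. Put $\eta^2=8\Lambda/d\le1/4$, and let $\mathcal C$ be the event $A>\eta\|P_V\hat f\|$. Lemma~\ref{lem:cap} in Appendix~B gives $\PP_0(\mathcal C)\le e^{-4\Lambda}$. Moreover,
\[
\EE_0\Big(\frac{d\PP}{d\PP_0}\Big)^2=\Big(\EE\exp\frac{\tau^2\ip{\Phi}{y}^2}{\sigma^2}\Big)^N=\Big(1-\frac{2\Lambda}N\Big)^{-N/2}\le e^{2\Lambda}.
\]
By the Cauchy--Schwarz inequality, $\PP(\mathcal C)\le e^{-\Lambda}$. If both alternatives in (b) fail, then $A\ge\tau/2$ and $\|\Xi\|^2\le\tau^2/(8\eta^2)\le A^2/(2\eta^2)$. Hence $A^2+\|\Xi\|^2<A^2/\eta^2$, and $\mathcal C$ occurs.
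\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kernel}]
If $z=0$ or $z>1$, then $\varrho_N^\circ(r)=\varrho_N(r)$, and the bound for fully observed curves in Theorem~\ref{thm:lower} applies. Suppose that $0<z\le1$, and put $\lambda=\lambda^\circ$ and $d=\lfloor\lambda^{-p}\rfloor$.

\emph{Step 1: one heavy direction and many light ones.} If $r<\alpha$, take $y_k=e_k$ and $w_k=k^{-u}$ for $k\le d$. If $r>\alpha$, let $F=\lceil(d\lambda)^{-1/(4\alpha)}\rceil$ and $F'=\lceil\lambda^{-1/(4\alpha)}\rceil$, so that $d\le F\le F'$. Choose orthonormal vectors $y_2,\dots,y_d\in E_{2F}\cap\Pi_F^\perp$, and a unit vector $y_1\in E_{2F'}\cap\Pi_{F'}^\perp$ orthogonal to them. Take $w_1=\lambda^{-v}$, and $w_k=(d\lambda)^{-v}$ for $k\ge2$. In both cases \eqref{dom} holds by Lemma~\ref{lem:sob}, and
\begin{equation}\label{config}
w_1=\lambda^{-v},\qquad\sum_{k\ge2}w_k\asymp\lambda^{-v}\Sigma(\lambda),\qquad\lambda\sum_k\|K^{-1}y_k\|^2\lesssim1 .
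\end{equation}

\emph{Step 2: isotropic features.} Let $V_0=\spn\{y_1,\dots,y_d\}$, and let $B:V_0\to L^2$ be the restriction of $QK^{-1/2}$. By \eqref{feature} and \eqref{config}, for $x\in V_0$,
\begin{equation}\label{near}
\|Bx-x\|\le C_QN^{-1/2}\|K^{-1}x\|\lesssim(N\lambda)^{-1/2}\|x\|=o(1)\|x\| .
\end{equation}
Put $t=c\lambda$, and define $T=t(B^*B)^{-1}$ on $V_0$ and $T=0$ on $V_0^\perp$. For large $N$ we have $\frac t2P_{V_0}\preceq T\preceq2tP_{V_0}$. Hence Assumption~\ref{as:cov} holds for small $c$, and $f_0=\tau_0y_1$ with $\tau_0=\rho(t/2)^\theta$ satisfies Assumption~\ref{as:slope}.

The feature vector $\Phi=QX=BZ$ has law $N(0,tP_V)$, where $V=BV_0$. Also $Y=\ip{\Phi}{f}+\epsilon$ with $f=B(B^*B)^{-1}f_0\in V$. Write $f=\tau y$ with $\tau>0$ and $\|y\|=1$. By \eqref{near}, $\tau/\tau_0\to1$ and $\|y-y_1\|\to0$, and the distance from $y_k$ to $V$ tends to zero uniformly in $k$. So for large $N$,
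\[
\tau\le\tfrac43\tau_0,\qquad\ip{y}{y_1}>0,\qquad\|P_{V\ominus y}y_k\|^2\ge\tfrac12\quad(k\ge2).
\]

\emph{Step 3: the risk.} By \eqref{balance}, $\Lambda\asymp\Sigma(\lambda)$. Since $0<z\le1$, this tends to infinity and is $o(d)$. As $d\le N$, Lemma~\ref{lem:sym} applies. Here $\hat f=Ay+\Xi$. By part (a), $\Xi$ is conditionally centered with covariance $\|\Xi\|^2P_{V\ominus y}/(d-1)$. Thus
\[
\EE\Big[\sum_kw_k\ip{\hat f-f_0}{y_k}^2\,\Big|\,A,\|\Xi\|\Big]\ge w_1\big(A\ip{y}{y_1}-\tau_0\big)^2+\frac{\|\Xi\|^2}{2d}\sum_{k\ge2}w_k .
\]
If $A<\tau/2$, the first term is at least $w_1\tau_0^2/9$. By part (b), \eqref{dom}, \eqref{config} and \eqref{balance},
\[
\EE\|\hat\beta-\beta_0\|_{W^r}^2\gtrsim\lambda^{-v}\min\Big\{\lambda^{2\theta},\frac{\Sigma(\lambda)}{N\lambda}\Big\}\asymp\varrho_N^\circ(r).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:example}]
We place both configurations of the preceding proof at every dyadic scale.

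\emph{The covariate.} For $\ell\ge1$, put
\[
t_\ell=c\,2^{-\ell/p},\qquad G_\ell=\big\lceil(\ell^{-2}2^{\ell/p-\ell})^{1/(4\alpha)}\big\rceil,\qquad G'_\ell=\big\lceil(\ell^{-2}2^{\ell/p})^{1/(4\alpha)}\big\rceil .
\]
Let $y_\ell^-=e_{4\ell}$ and $U_\ell^-=\spn\{e_{4k+1}:2^\ell\le k<2^{\ell+1}\}$. Divide the frequencies congruent to $2$ modulo $4$ into consecutive groups of sizes $G_\ell+2^\ell$, $\ell\ge1$. In the span of the $\ell$th group, choose a subspace $U_\ell^+\perp\Pi_{G_\ell}$ of dimension $2^\ell$. Divide the frequencies congruent to $3$ modulo $4$ into consecutive groups of sizes $G'_\ell+1$. In the span of the $\ell$th group, choose a unit vector $y_\ell^+\perp\Pi_{G'_\ell}$.

Since $1/p>4\alpha+1$, we have $2^\ell\lesssim G_\ell$, $\sum_{i\le\ell}G_i\lesssim G_\ell$ and $\sum_{i\le\ell}G_i'\lesssim G_\ell'$. So $U_\ell^+$ uses only frequencies $O(G_\ell)$, and $y_\ell^+$ only frequencies $O(G_\ell')$. The spaces $V_\ell^\pm=\RR y_\ell^\pm\oplus U_\ell^\pm$ are built on disjoint finite sets of frequencies. The orthogonal complement of their sum therefore has an orthonormal basis $\{x_i\}$ of finite combinations of the $e_k$. Define
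\[
T=\sum_{\ell\ge1}t_\ell\big(P_{V_\ell^-}+P_{V_\ell^+}\big)+c\sum_{i\ge1}\frac{2^{-i}}{1+\|K^{-1}x_i\|^2}\,x_i\otimes x_i .
\]
This operator is injective, and $\mu_j\asymp cj^{-1/p}$. The sum in \eqref{adm} is at most a constant times
\[
c+\sum_\ell t_\ell\big(\ell^{4\alpha}+2^{\ell(4\alpha+1)}+2^\ell G_\ell^{4\alpha}+G_\ell'^{\,4\alpha}\big)\lesssim c\sum_\ell\ell^{-2}.
\]
Hence Assumption~\ref{as:cov} holds for small $c$.

\emph{The slope.} Put $\tau_\ell=\rho\,t_\ell^\theta/(2\ell)$ and $f_0=\sum_\ell\tau_\ell(y_\ell^-+y_\ell^+)$. Then $\|g_0\|^2=\rho^2\pi^2/12$, so Assumption~\ref{as:slope} holds. The distribution is now fixed.

\emph{The error.} Given $r$ with $0<z<1$ and a large $N$, let $\lambda=\lambda^\circ$ and choose $\ell$ with $t_\ell\asymp\lambda$. Then $\ell\asymp\log N$. Let $(V,y,U)$ be $(V_\ell^-,y_\ell^-,U_\ell^-)$ if $r<\alpha$, and $(V_\ell^+,y_\ell^+,U_\ell^+)$ if $r>\alpha$. The dimension of $V$ is $d=2^\ell+1\asymp\lambda^{-p}$. In both cases Lemma~\ref{lem:sob} gives
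\[
\|K^{1/2}x\|_{W^r}^2\gtrsim\ell^{-2}\lambda^{-v}\big(\ip{x}{y}^2+d^{-z}\|P_Ux\|^2\big)\qquad\text{for all }x\in L^2.
\]
By \eqref{balance}, $\Lambda=Nt_\ell\tau_\ell^2/\sigma^2\asymp d^{1-z}\ell^{-2}$. This is $o(d)$ and exceeds a positive power of $N$. Apply Lemma~\ref{lem:sym}(b) with $\Phi=Z$ and $f=f_0$. For $x=\hat f-f_0$ we have $\ip{x}{y}=A-\tau_\ell$ and $P_Ux=\Xi$. So with probability at least $1-e^{-\Lambda}$,
\[
\|\hat\beta-\beta_0\|_{W^r}^2\gtrsim\ell^{-2}\lambda^{-v}\min\Big\{\ell^{-2}\lambda^{2\theta},\frac{d^{1-z}}{N\lambda}\Big\}\asymp N^{-\gamma^\circ(r)}\log^{-4}N .\qedhere
\]
\end{proof}

\section*{Appendix A. Sobolev Inequalities}

We use the standard interpolation and extension theorems for Sobolev spaces on an interval \cite{Tri}.

\begin{proof}[Proof of Lemma~\ref{lem:sob}]
The map $L^{1/2}:L^2\to W^a$ is an isomorphism. By interpolation, so is $L^{r/(2a)}:L^2\to W^r$ for $0\le r\le a$. Since $K^{1/2}=L^{\alpha/(2a)}$ and the eigenvalues of $L$ are of order $k^{-2a}$, this proves (a).

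For $h\in L^2$ and $\phi\in W^a$, the unanchored inner product of $Lh$ and $\phi$ equals $\ip{h}{\phi}$. If $\phi\in C_c^\infty(0,1)$, then $\int\phi^{(k)}=0$ for $k\ge1$. Hence, in the sense of distributions,
\[
(-1)^a(Lh)^{(2a)}=h-\int_0^1Lh .
\]
So $L:W^a\to W^{3a}$ is bounded, and therefore $L^{3/2}:L^2\to W^{3a}$ is bounded. By interpolation, $L^{r/(2a)}:L^2\to W^r$ is bounded for $0\le r\le3a$. This proves (b).

Let $\mathcal T_F$ consist of the restrictions to $[0,1]$ of the real trigonometric polynomials of period $2$ and degree at most $(F-1)/2$. Its dimension is at most $F$. Suppose that $h=K^{1/2}x\in W^r$. Extend $h$ boundedly to a $2$-periodic function of the same smoothness, and truncate its Fourier series. This gives $h_F\in\mathcal T_F$ with $\|h-h_F\|_{W^\alpha}\lesssim F^{\alpha-r}\|h\|_{W^r}$. Put $\Pi_F=K^{-1/2}\mathcal T_F$. If $V\perp\Pi_F$, then
\[
\|P_Vx\|=\|P_V(x-K^{-1/2}h_F)\|\le\|h-h_F\|_{W^\alpha}.
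\]
This proves (c).
\end{proof}

\begin{lemma}\label{lem:interp}
Suppose that the grid has mesh at most $C_d/m$. For $h\in W^\alpha$ and $0\le r\le3\alpha$,
\[
|K^{1/2}\tilde h|_{3\alpha}\lesssim\|h\|_{W^\alpha},\qquad|K^{1/2}(h-\tilde h)|_r\lesssim m^{-\min\{\alpha,\,3\alpha-r\}}\|h\|_{W^\alpha}.
\]
\end{lemma}

\begin{proof}
The map $h\mapsto\tilde h$ is an orthogonal projection in $W^\alpha$. This gives the first bound, and the second one for $r=3\alpha$. The sampling inequality \cite{ALT} states that $\|g\|\lesssim m^{-\alpha}\|g\|_{W^\alpha}$ for every $g\in W^\alpha$, $\alpha>1/2$, that vanishes on such a grid. Applied to $g=h-\tilde h$, it gives the second bound for $r=2\alpha$, and hence for all $r\le2\alpha$. H\"older's inequality gives the intermediate orders.
\end{proof}

The case $r=\alpha$ of Lemma~\ref{lem:interp} verifies \eqref{feature} for interpolated features. For the features of \cite{LS}, $\ip{Qh-K^{1/2}h}{x}$ is the error of the left Riemann sum of $g=h\cdot K^{1/2}x$. Since $W^\alpha$ is an algebra, $\|g\|_{W^\alpha}\lesssim\|h\|_{W^\alpha}\|x\|$. Let $\alpha'=\min\{\alpha,1\}$. By Morrey's inequality, the error on a grid cell $I$ is at most a constant times $|I|^{\alpha'+1/2}$ times the $W^{\alpha'}(I)$ seminorm of $g$. Summing over the cells with the Cauchy--Schwarz inequality gives $\|Qh-K^{1/2}h\|\lesssim m^{-\alpha'}\|h\|_{W^\alpha}$.

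\section*{Appendix B. Some Technical Lemmas}

\begin{lemma}\label{lem:mom}
If $G$ is a centered Gaussian element of a Hilbert space and $k\ge1$ is an integer, then $\EE\|G\|^{2k}\le(2k-1)!!\,(\EE\|G\|^2)^k$. If $\xi_1,\dots,\xi_n$ are independent, identically distributed and centered elements of a Hilbert space, then $\EE\|\frac1n\sum_l\xi_l\|^4\le3n^{-2}\EE\|\xi_1\|^4$.
\end{lemma}

\begin{proof}
For the first bound, apply Minkowski's inequality in $L^k$ to the sum of the squared coordinates of $G$. For the second, expand the fourth power. Terms in which some index occurs only once have mean zero. At most $3n^2$ terms remain, and the mean of each is at most $\EE\|\xi_1\|^4$.
\end{proof}

\begin{lemma}[Assouad; see {\cite[Chapter 2]{Tsy}}]\label{lem:assouad}
Let $\PP_\iota$, $\iota\in\{-1,1\}^d$, be probability measures whose Kullback--Leibler divergence is at most $C$ whenever the indices differ in exactly one place. Then, for every estimator $\hat\iota$ and every $k\le d$,
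\[
2^{-d}\sum_\iota\PP_\iota(\hat\iota_k\ne\iota_k)\ge e^{-C}/4 .
\]
\end{lemma}

\begin{lemma}[spherical caps; see \cite{Tko}]\label{lem:cap}
If $\xi$ is uniform on the unit sphere of $\RR^d$ and $0\le\eta<1$, then $\PP(\xi_1\ge\eta)\le e^{-d\eta^2/2}$.
\end{lemma}

\end{document}
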